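# Minimum Beam-On Time for Unconstrained Dual-Layer Multileaf Collimators: A Quadratic Variation Bound and Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

In this article, we study the delivery of intensity matrices by a multileaf collimator with two orthogonal layers of leaves. We assume that there are no technical constraints, that beam-on times are real numbers, and that setup times are negligible. With one layer, the minimum beam-on time is half the largest total variation of a row. We show that with two layers an $m\times n$ matrix can be delivered in a beam-on time of $O(\log^2 n)$ times the largest *quadratic* variation of the entrywise square root of a row. Such a schedule can be found in polynomial time, and the factor $\log^2 n$ is best possible up to $O(\log\log n)$. For $n\times n$ matrices with entries at most $h$, we prove that the worst-case beam-on time is $(1+o(1))\,hn/(2e\ln n)$, against $h\lceil n/2\rceil$ for one layer. For independent entries from a fixed, bounded, nonconstant distribution, we determine the optimum asymptotically in terms of an entropy. Finally, approximating the optimum of an $n\times n$ instance within $n^{1/2-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1/2$.

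**Keywords:** multileaf collimators; matrix decomposition; linear programming; quadratic variation; hardness of approximation; radiation therapy

## 1. INTRODUCTION

In intensity modulated radiation therapy, the dose sent from one gantry angle is prescribed by a nonnegative $m\times n$ *intensity matrix* $\mathbf M$, with one entry for each *bixel*. The accelerator produces a uniform beam, which is shaped by a *multileaf collimator* (MLC). The MLC has a pair of leaves for each row $i$, and this pair leaves open an interval $I_i$ of columns, possibly empty. The matrix is built up by exposing a sequence of such shapes. The total exposure is called the *beam-on time*.

Ahuja and Hamacher [1] showed that, without technical constraints, the rows can be treated separately. Each row is a minimum cost flow problem on a complete acyclic network, and the sweep technique of Bortfeld et al. [4] solves it. The minimum beam-on time is

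$$z_1(\mathbf M)=\frac12\max_i\sum_{j=1}^{n+1}|M_{ij}-M_{i,j-1}|,\qquad M_{i0}=M_{i,n+1}=0. \tag{1}$$

Thus every ripple is paid for in full: $n$ fluctuations of size $\delta$ in a row cost a time of order $n\delta$. No algorithm can do better with this device, so we ask how much of the cost a better device can remove.

A *dual-layer* MLC has a second set of leaves at right angles to the first. Its $j$th pair leaves open an interval $J_j$ of rows. We call a $(0,1)$ matrix $S$ a *shape* if, for some choice of the intervals,

$$S_{ij}=1\quad\text{if and only if}\quad j\in I_i\ \text{ and }\ i\in J_j .$$

With $S_1,S_2,\dots$ denoting all shapes, the *dual-layer minimum beam-on time problem* is

$$z_2(\mathbf M):=\min\Big\{\sum_k x_k:\ \sum_k x_kS_k=\mathbf M,\ x_k\ge0\Big\}. \tag{2}$$

As in [1], the $x_k$ are real and setup times are ignored. If $h$ is the largest entry of $\mathbf M$, then $h\le z_2\le z_1$. The value $h$ is the time needed by an ideal "freeform" collimator that switches each bixel separately. For example,

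$$\begin{bmatrix}2&1&2&1&2&1&2\\1&2&1&2&1&2&1\\2&1&2&1&1&2&1\end{bmatrix}=\begin{bmatrix}1&1&1&1&1&1&1\\1&1&1&1&1&1&1\\1&1&1&1&1&1&1\end{bmatrix}+\begin{bmatrix}1&0&1&0&1&0&1\\0&0&0&0&0&0&0\\1&0&1&0&0&0&0\end{bmatrix}+\begin{bmatrix}0&0&0&0&0&0&0\\0&1&0&1&0&1&0\\0&0&0&0&0&1&0\end{bmatrix}$$

has $z_1=5$ and $z_2\le3$. In the second shape the new layer blocks the even columns, and in the third it blocks the odd ones.

Wu et al. [14] studied the use of two leaf directions one after the other. Blin et al. [3] obtained NP-hardness results for decomposition problems with rotating and dual-layer collimators. Gören and Taşkın [8] treated dual-layer beam-on time by column generation, and found on clinical instances that it is close to that of a freeform collimator. To our knowledge, no general bounds of the following kinds, and no polynomial inapproximability factor, were known for (2).

For a finite sequence $g$, let

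$$V(g):=\max_{j_0<j_1<\dots<j_r}\Big(\sum_{s=1}^r(g_{j_s}-g_{j_{s-1}})^2\Big)^{1/2},\qquad Q(\mathbf M):=\max_i V\big(0,\sqrt{M_{i1}},\dots,\sqrt{M_{in}},0\big)^2 .$$

Because $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $Q\le2z_1$. Our results are as follows.

1. For $n\ge2$, we have $z_2\le100\lceil\log_2n\rceil^2Q$, and a schedule meeting this bound can be computed in polynomial time. The logarithmic factor is optimal up to $O(\log\log n)$ (Section 3).
2. Over $n\times n$ matrices with entries in $[0,h]$, the largest value of $z_2$ is $(1+o(1))\,hn/(2e\ln n)$. If the entries are independent copies of a fixed, bounded, nonconstant $X\ge0$, then $z_2$ is asymptotic in probability to $n\,\mathrm E[X\ln(X/\mathrm EX)]/(2\ln n)$ (Section 4).
3. For every fixed $0<\varepsilon<1/2$, it is NP-hard to approximate $z_2$ within $n^{1/2-\varepsilon}$ on $n\times n$ binary matrices (Section 5).

The first result changes the price of roughness from linear to quadratic. An $n\times n$ matrix with independent random entries $1\pm n^{-1/2}$ needs a time of order $\sqrt n$ with one layer, and only $O(\log^2n)$ with two. The third result shows that, unless P = NP, no efficiently computable formula like (1) gives $z_2$ exactly.

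Our algorithms restore the independence of the rows, on which [1] rests, by letting one layer run through a list of patterns that does not depend on the entries of $\mathbf M$.

Several ingredients come from elsewhere. Section 3 uses the fourth moment method (see Berger [2]). Its lower bound uses the Hilbert kernel, as in the work of Kwapień and Pełczyński [11] on triangular truncation. Savings of a factor $\log n$ in matrix decomposition go back to Lupanov [13], and fractional versions for bicliques were studied by Csirmaz et al. [7]. The selection rule in Section 4 is a form of importance sampling, whose connection with relative entropy is known from [6, 10]. Section 5 adapts the use of lexicographic graph powers by Chalermsook et al. [5].

Throughout, running times refer to rational input, and $\mathbf 1_I$ is the indicator vector of $I$.

## 2. RESTORING THE INDEPENDENCE OF THE ROWS

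A *mask* is a vector $\rho\in\{0,1\}^n$. It is the position of the second layer in which column $j$ is wide open if $\rho_j=1$ and closed if $\rho_j=0$. Let $P$ be a probability distribution on masks under which every column is open with positive probability. For a nonnegative row vector $f$, consider the linear program

$$\text{minimize }\ \tau(f):=t \tag{3a}$$

subject to

$$\sum_\rho\sum_{I\ni j}\rho_j\,x_{\rho I}=f_j\quad\text{for all }j, \tag{3b}$$

$$\sum_I x_{\rho I}\le tP(\rho)\quad\text{for all }\rho,\qquad x\ge0. \tag{3c}$$

Here $I$ ranges over the nonempty intervals of columns, which are the arcs of the network in [1]. The program thus has one copy of that network for each mask. Adding and scaling solutions gives the following property.

**Property 1.** $\tau(f+f')\le\tau(f)+\tau(f')$, *and* $\tau(cf)=c\,\tau(f)$ *for* $c\ge0$.

**Lemma 1.** *Let $t$ be the largest value of $\tau$ on a row of $\mathbf M$. Then $z_2(\mathbf M)\le t$. A schedule with this beam-on time can be computed in time polynomial in the size of $\mathbf M$ and of the explicitly listed distribution $P$.*

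**Proof.** Solve (3) for every row. Hold each mask $\rho$ for a period of length $tP(\rho)$. During this period, each row presents its intervals $I$ one after another, for the durations $x_{\rho I}$, and then closes. Cut the period at every instant at which some row changes. Each resulting piece is a shape, and (3b) shows that the pieces deliver $\mathbf M$. ∎

This is the merging argument of [1, Lemma 1], applied once for each mask. Passing to a basic solution of (2) among the shapes produced leaves at most $mn$ shapes and does not increase the beam-on time.

For lower bounds we write $\langle\Phi,S\rangle=\sum_{ij}\Phi_{ij}S_{ij}$ and use weak duality.

**Property 2.** *If $R>0$, and $\langle\Phi,S\rangle\le R$ for every shape $S$ that opens no zero entry of $\mathbf M$, then $z_2(\mathbf M)\ge\langle\Phi,\mathbf M\rangle/R$.*

## 3. THE QUADRATIC VARIATION BOUND

Let $n\ge2$ and $L=\lceil\log_2n\rceil$. For $0\le k\le L$, divide the columns, starting from the left, into *blocks of level $k$*, each of $2^k$ consecutive columns. The last block may be shorter.

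We define $P$ as follows. Choose a level $k\in\{0,\dots,L-1\}$ uniformly. Give the blocks $B$ of this level uniform, 4-wise independent signs $s_B\in\{-1,1\}$, and open the blocks with $s_B=1$. To obtain the signs, evaluate a random polynomial of degree at most 3 over $GF(2^L)$ at distinct points and keep one bit of each value. The support of $P$ then has size $O(n^4\log n)$.

**Lemma 2.** *Fix a level. If $\sum_Bc_B^2\le1/3$, there is a function $p$ of the signs with $|p|\le1$, $\mathrm Ep=0$, and $\mathrm E[ps_B]=c_B$ for all $B$.*

**Proof.** The vectors $(\mathrm Ep,(\mathrm E[ps_B])_B)$ with $|p|\le1$ form a compact convex set. Its support function at $a=(a_0,(a_B)_B)$ is $\mathrm E|Y|$, where $Y=a_0+\sum_B a_Bs_B$. By 4-wise independence, $\mathrm EY^2=\|a\|_2^2$ and $\mathrm EY^4\le3\|a\|_2^4$. Hölder's inequality gives

$$\mathrm E|Y|\ge\frac{(\mathrm EY^2)^{3/2}}{(\mathrm EY^4)^{1/2}}\ge\frac{\|a\|_2}{\sqrt3}.$$

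Hence the set contains the Euclidean ball of radius $1/\sqrt3$ about the origin. ∎

The next lemma delivers all the ripples on an interval at once. The row opens or closes the whole interval, and it opens it for longer under masks that resemble the ripples.

**Lemma 3.** *Let $\xi$ be defined on an interval $I$, vanish at the first index of $I$, and satisfy $V(\xi)\le1/(\sqrt3L)$. Then $\tau\big((1+\xi)\mathbf 1_I\big)\le4$.*

**Proof.** Call the nonempty intersections of $I$ with the blocks of level $k$ the *pieces* of level $k$. On each such piece, let $\xi^{(k)}$ equal the value of $\xi$ at the first index of the piece. Then $\xi^{(0)}=\xi$ and $\xi^{(L)}=0$.

The difference $\xi^{(k)}-\xi^{(k+1)}$ has a constant value $d_B$ on each piece $B\cap I$ of level $k$. We put $d_B=0$ if $B$ misses $I$. The value $d_B$ can be nonzero only when $B\cap I$ is the second of two pieces forming a piece of level $k+1$. It is then an increment of $\xi$ between two indices of that larger piece. The larger pieces are disjoint intervals, so

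$$\sum_{B\text{ of level }k}d_B^2\le V(\xi)^2\le\frac1{3L^2}.$$

Apply Lemma 2 at each level with $c_B=Ld_B$. In a total time of 4, open $I$ during a fraction $(1+p)/2$ of the time allotted to each choice of level and signs. A column $j\in I$, lying in the block $B_k$ of level $k$, receives

$$\frac4L\sum_{k=0}^{L-1}\mathrm E\Big[\frac{1+s_{B_k}}2\cdot\frac{1+p}2\Big]=\frac1L\sum_{k=0}^{L-1}(1+Ld_{B_k})=1+\xi_j .$$

The other columns receive nothing. ∎

Now let $f$ be a row of $\mathbf M$. Put $g_j=\sqrt{f_j}$, $g_0=g_{n+1}=0$, and $\gamma=1/(5L)$. The procedure in Figure 1 partitions the support of $f$ into intervals.

```
algorithm partition;
begin
    b := 0;
    while f has a positive entry after position b do
    begin
        a := the first such position;
        b := the largest index with V(g_a, ..., g_b) ≤ γ g_a;
        output the interval [a, b];
    end;
end;
```

FIG. 1. Cutting a row into intervals to which Lemma 3 applies.

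Consider an output interval $[a,b]$. On it we have $|g_j-g_a|\le\gamma g_a$, so it contains no zero entry and $b\le n$. Write $f_j=f_a(1+\xi_j)$ there. Then

$$|\xi_j-\xi_{j'}|=\frac{(g_j+g_{j'})\,|g_j-g_{j'}|}{g_a^2}\le\frac{2(1+\gamma)\,|g_j-g_{j'}|}{g_a},$$

and so $V(\xi)\le2\gamma(1+\gamma)\le12/(25L)<1/(\sqrt3L)$. By Lemma 3, this part of the row costs at most $4f_a$.

The maximality of $b$ gives $V(g_a,\dots,g_{b+1})^2>\gamma^2f_a$. The ranges $[a,b+1]$ overlap only in their endpoints, so their maximizing sequences can be concatenated. It follows that $\gamma^2\sum f_a\le Q(\mathbf M)$, where the sum is over the output intervals. Property 1 yields $\tau(f)\le4\gamma^{-2}Q(\mathbf M)$, and Lemma 1 completes the proof of our main result.

**Theorem 1.** *For every nonnegative $m\times n$ matrix with $n\ge2$,*

$$z_2(\mathbf M)\le100\,\lceil\log_2n\rceil^2\,Q(\mathbf M).$$

*A deterministic algorithm finds a decomposition meeting this bound in polynomial time.*

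Small ripples on top of a given profile cost almost nothing.

**Corollary 1.** *Let $M_{ij}=U_{ij}(1+\xi_{ij})$ with $\mathbf U\ge0$. Suppose that all $|\xi_{ij}|\le v$ and that every row of $\xi$ has $V\le v$, where $0<v\le1/(3L)$. Then $z_2(\mathbf M)\le(1+7Lv)\,z_1(\mathbf U)$.*

**Proof.** Decompose each row of $\mathbf U$ into intervals of total weight at most $z_1(\mathbf U)$. Put $\kappa=\sqrt3Lv$. For one of these intervals $I$, with first index $a$, write

$$(1+\xi)\mathbf 1_I=(1+\xi_a-\kappa)\mathbf 1_I+\kappa\Big(1+\frac{\xi-\xi_a}{\kappa}\Big)\mathbf 1_I .$$

The first terms are nonnegative, and one layer delivers them in time $(1+v-\kappa)z_1(\mathbf U)$. Lemmas 1 and 3 deliver the second terms in time $4\kappa z_1(\mathbf U)$. Finally, $v+3\kappa\le7Lv$. ∎

If the rows of $\mathbf U$ are unimodal, then $z_1(\mathbf U)\le h/(1-v)$. For $v=o(1/\log n)$, the dual-layer MLC therefore attains the freeform time $h$ asymptotically, although $z_1(\mathbf M)$ can be of order $hv\sqrt n$. This agrees qualitatively with the observations in [8].

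One might expect the factor $\log^2n$ to be the price of using fixed masks. We show next that it is almost unavoidable for every schedule. We use Hilbert's inequality [9], which states that for real $a_1,\dots,a_\ell$,

$$\sum_{t=1}^{\ell}\Big(\sum_{j\ne t}\frac{a_j}{j-t}\Big)^2\le\pi^2\sum_{j=1}^{\ell}a_j^2. \tag{4}$$

**Theorem 2.** *For infinitely many $n$, there is an $n^2\times n$ matrix with $Q=O(1)$ and $z_2=\Omega(\log^2n/\log\log n)$.*

**Proof.** Let $\lambda$ be a large integer, and put $\ell=3^\lambda$, $k=\lambda^4$, $n=k\ell$, $m=n^2$, and $\delta=16/\lambda^2$. Divide every row into $k$ *windows* of length $\ell$. Independently for each of the $mk$ windows, choose a uniform position $t\in\{1,\dots,\ell\}$ and a uniform sign $s$. Let $w(j)=1/(j-t)$ for $j\ne t$, and let $w(t)=0$. On this window define

$$M_j=1+\delta s\operatorname{sgn}(j-t),\qquad \Phi_j=\frac{s\,w(j)}{4\lambda}-\frac1{\lambda^2\ell}.$$

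The usual bounds for harmonic numbers give $\lambda\le\|w\|_1\le4\lambda$. Each row of $\mathbf M$ has at most $3k$ constant runs, with values in $[1-\delta,1+\delta]\subseteq[1/2,3/2]$. Hence $Q\le3+3k(2\delta)^2=O(1)$.

The contribution of one window to $\langle\Phi,\mathbf M\rangle$ is at least

$$\frac{s\sum_jw(j)}{4\lambda}+\frac\delta4-\frac2{\lambda^2}=\frac{s\sum_jw(j)}{4\lambda}+\frac2{\lambda^2}.$$

The random terms on the right are independent, centered, and at most 1 in absolute value. By Chebyshev's inequality, $\langle\Phi,\mathbf M\rangle\ge mk/\lambda^2=m\lambda^2$ with probability tending to 1.

Next fix a $(0,1)$ vector $\rho$ on a window, with $|\rho|$ ones, and let $Y=s\langle w,\rho\rangle/(4\lambda)$. The variable $Y$ is symmetric and $|Y|\le1$. By (4), $\mathrm EY^2\le|\rho|/(\lambda^2\ell)$. Therefore

$$\mathrm Ee^Y\le1+\mathrm EY^2\le e^{|\rho|/(\lambda^2\ell)}.$$

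Multiplying over the windows gives $\mathrm Ee^{\langle\Phi,S\rangle}\le1$ for every fixed shape $S$.

Call a shape *aligned* if it can be formed with row intervals that are unions of windows. There are at most $(k+1)^{2m}(m+1)^{2n}$ aligned shapes. By Markov's inequality, with probability at least $1-1/e$ all of them satisfy

$$\langle\Phi,S\rangle\le2m\ln(k+1)+2n\ln(m+1)+1=O(m\log\lambda).$$

An arbitrary shape becomes aligned when we close at most two partly covered windows in each row. The positive entries of $\Phi$ in a window sum to at most 1, so this lowers $\langle\Phi,S\rangle$ by at most $2m$.

For some outcome both estimates hold, and Property 2 gives $z_2=\Omega(\lambda^2/\log\lambda)$. Since $\lambda=\Theta(\log n)$, the theorem follows. ∎

## 4. THE WORST CASE AND RANDOM MATRICES

We now consider $n\times n$ matrices that may be as rough as their range allows. Here a second effect appears. Among the many short intervals of a row, one can usually find an interval on which the current mask is unusually favorable. Let

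$$\psi(y)=y\ln y-y+1,\qquad 0\ln0=0.$$

**Lemma 4.** *Fix $0<\mu\le h$, $D>0$, and $0<\varepsilon<1/4$. There are constants $q,c>0$ such that the following holds for large $n$. Let*

$$g=\Big\lfloor\frac{(1-2\varepsilon)\ln n}{q(D+\varepsilon)}\Big\rfloor,$$

*and divide $\ell=Ng\le n$ columns into $N$ groups of $g$ consecutive columns. For $f\in[0,h]^\ell$, call a group $G$ bad if $\sum_{j\in G}\psi(f_j/\mu)>gD$, and let $\beta(f)$ be the total dose in the bad groups. There is a mask distribution, constructible in time $n^{O(1)}$, under which every such $f$ satisfies*

$$\tau(f)\le\frac{N\mu}q+\frac{\beta(f)}q+O(n^{1-c}).$$

**Proof.** As $\theta\to0^+$, the quotient $(y^{1+\theta}-y)/\theta$ tends to $y\ln y$ uniformly on $[0,h/\mu]$. Choose $\theta\in(0,1)$ so that on this range

$$y^{1+\theta}-(1+\theta)y+\theta\le\theta\,(\psi(y)+\varepsilon/2).$$

Next choose $q=2^{-r}<\mu/h$ so small that on the same range

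$$qy^{1+\theta}+(1-q)\Big(\frac{1-qy}{1-q}\Big)^{1+\theta}\le1+q\theta\,(\psi(y)+\varepsilon). \tag{5}$$

This is possible because the left side equals $1+q\,[y^{1+\theta}-(1+\theta)y+\theta]+O(q^2)$.

We use masks in which the columns of one group are open independently with probability $q$, and different groups are pairwise independent. To construct them, take a field of order $2^{\max\{rg,\lceil\log_2n\rceil\}}=n^{O(1)}$. Evaluate a uniformly random affine function at a different point for each group. Cut the first $rg$ bits of the value into $g$ strings of $r$ bits, and open a column if its string is zero.

Put $y_j=f_j/\mu$. For each group $G$ that is not bad, define

$$\Lambda_G=\prod_{j\in G}y_j^{\,\rho_j}\Big(\frac{1-qy_j}{1-q}\Big)^{1-\rho_j},$$

with $0^0=1$. Then $\mathrm E\Lambda_G=1$ and $\mathrm E[\rho_j\Lambda_G]=qy_j$ for $j\in G$. Opening $G$ for the time $(\mu/q)P(\rho)\Lambda_G(\rho)$ under each mask $\rho$ would therefore deliver exactly $f$ on $G$. It remains to enforce (3c).

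By (5),

$$\mathrm E\Lambda_G^{1+\theta}\le e^{q\theta g(D+\varepsilon)}\le n^{\theta(1-2\varepsilon)}.$$

Let $\Lambda'_G=\Lambda_G$ if $\Lambda_G\le n^{1-\varepsilon}$, and let $\Lambda'_G=0$ otherwise. Then $\mathrm E(\Lambda_G-\Lambda'_G)\le n^{-\theta\varepsilon}$. The sum $W=\sum_G\Lambda'_G$ has mean at most $N$. By pairwise independence, its variance is at most $Nn^{1-\varepsilon}$. Hence $\mathrm E\max\{W-N,0\}\le n^{1-\varepsilon/2}$.

Put $\Lambda''_G=\Lambda'_G\,N/\max\{W,N\}$, and open $G$ for the time $(\mu/q)P(\rho)\Lambda''_G(\rho)$. This satisfies (3c) with $t=N\mu/q$ and overdoses no bixel. The total dose still missing is at most

$$\beta(f)+\frac{g\mu}q\big(n^{1-\theta\varepsilon}+n^{1-\varepsilon/2}\big).$$

A missing dose $d$ in column $j$ costs at most $d/q$: open $\{j\}$ for the time $dP(\rho)/q$ under each mask. Property 1 completes the proof. ∎

So far one layer has supplied the masks and the other has made the choices. We gain a further factor of 2 by letting most leaves of *both* layers make choices at the same time.

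Divide the rows, and likewise the columns, into $K\ge3$ *bands* of $\ell$ consecutive indices. A *segment* is the part of a row in one column band, or the part of a column in one row band.

**Lemma 5.** *If $\tau(f)\le t$ for every segment $f$, under one mask distribution on $\{0,1\}^\ell$, then $z_2(\mathbf M)\le K^2t/(2(K-2))$. The schedule can be computed in polynomial time.*

**Proof.** We use $K^2$ phases $(a,b)$, each of length $t/(2(K-2))$. Let $b'=b+1\pmod K$. In phase $(a,b)$ the leaves have the following roles.

- Each row of band $a$ is wide open or closed. These rows form a mask for the columns outside bands $b$ and $b'$, which open only intervals inside row band $a$.
- Each column of band $b$ is closed, or open on exactly the rows below band $a$. These columns form a mask for those rows, which open only intervals inside column band $b$.
- The columns of band $b'$ do the same for the rows above band $a$.

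The three activities do not interfere. Indeed, a row of band $a$ never meets an open part of a column of band $b$ or $b'$. Every other row meets only the columns of its own mask. As in Lemma 1, we can therefore give each segment served in the phase a fraction $1/(2(K-2))$ of its dose.

Every column segment is served in $K-2$ phases. Every row segment is served in $K-1$ phases, of which we use $K-2$. Each bixel thus receives half its dose from its column segment and half from its row segment. ∎

The matching lower bound requires a count of the shapes. Recording both ends of all $2n$ intervals would lose a factor of 2, so we record only one. Let $|S|$ be the number of ones in $S$.

**Lemma 6.** *For $\eta>0$, the sum of $e^{-\eta|S|}$ over all $n\times n$ shapes is at most $(1+2n/\eta)^{2n}$.*

**Proof.** Shrink each $I_i$ and $J_j$ to the smallest interval containing the ones of its row or column. This does not change $S$. For each of the $2n$ rows and columns, record its number of ones and, if this is positive, the position of its first one.

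These records determine $S$. Scan the bixels row by row. We have $j\in I_i$ exactly when $j$ is at or after the first one of row $i$ and the earlier bixels of that row have not exhausted its count. The same rule decides whether $i\in J_j$.

The recorded counts add up to $2|S|$. Hence the sum is at most

$$\Big(1+n\sum_{c\ge1}e^{-\eta c/2}\Big)^{2n}\le(1+2n/\eta)^{2n}.\qquad∎$$

**Theorem 3.**

*(a) The maximum of $z_2(\mathbf M)$ over $n\times n$ matrices with entries in $[0,h]$ is*

$$(1+o(1))\,\frac{hn}{2e\ln n}.$$

*(b) Let the entries be independent copies of a fixed, bounded, nonconstant random variable $X\ge0$ with mean $\mu$. Then, in probability,*

$$\frac{2\ln n}{n}\,z_2(\mathbf M)\longrightarrow\operatorname{Ent}X:=\mathrm E[X\ln(X/\mu)].$$

*For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm attains these bounds within a factor $1+\varepsilon$. In (a) it does so for all large $n$, and in (b) with probability tending to 1.*

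**Proof.** For the upper bounds, fix a large $K$ and a small $\varepsilon$. Take $g$ from Lemma 4, with $\mu$ and $D$ as specified below, and put $\ell=g\lceil n/(Kg)\rceil$. Pad $\mathbf M$ with zero rows and columns to order $K\ell$. Deleting the padding afterwards turns shapes into shapes. If $\beta(f)=o(n/\ln n)$ uniformly over the segments, Lemmas 4 and 5 give

$$z_2(\mathbf M)\le(1+o(1))\,\frac K{K-2}\cdot\frac{\mu(D+\varepsilon)}{1-2\varepsilon}\cdot\frac n{2\ln n}. \tag{6}$$

For (a), scale so that $h=1$, and take $\mu=1/e$ and $D=1$. The function $\psi$ is convex and $\psi(0)=\psi(e)=1$, so no group is bad.

For (b), take $\mu=\mathrm EX$ and $D=\mathrm E\psi(X/\mu)+\varepsilon=\operatorname{Ent}X/\mu+\varepsilon$. By Hoeffding's inequality, a group without padding is bad with probability at most $n^{-c'}$, for some constant $c'\in(0,1)$. The groups in a row or column are independent. By Chernoff's bound, with probability tending to 1 no row or column has more than $2n^{1-c'}$ such bad groups. At most one further group in each row or column contains both padding and dose. Thus $\beta(f)=O(n^{1-c'}\log n)$.

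Letting $K$ be large and $\varepsilon$ small in (6) proves both upper bounds and the algorithmic claim.

For the lower bound in (b), note that $\mathrm E\prod_{S_{ij}=1}(M_{ij}/\mu)=1$ for every fixed $S$. By Lemma 6 and Markov's inequality, with probability at least $1-1/n$ every shape satisfies

$$e^{-\eta|S|}\prod_{S_{ij}=1}\frac{M_{ij}}\mu\le n\,(1+2n/\eta)^{2n}.$$

Apply Property 2 with $\Phi_{ij}=\ln(M_{ij}/\mu)-\eta$ on the positive entries. We obtain

$$z_2(\mathbf M)\ge\frac{\sum_{ij}M_{ij}\,(\ln(M_{ij}/\mu)-\eta)}{2n\ln(1+2n/\eta)+\ln n}. \tag{7}$$

With $\eta=1/\ln n$, the law of large numbers gives the lower bound in (b). Finally, let $X=h$ with probability $1/e$ and $X=0$ otherwise. Then $\operatorname{Ent}X=h/e$, which gives the lower bound in (a). ∎

Inequality (7) also shows that the quadratic dependence in Theorem 1 is the true one over a wide range of amplitudes.

**Corollary 2.** *Let the entries of an $n\times n$ matrix be $1\pm\delta$, independently and with equal probabilities, where $n^{-1/2}\le\delta\le1/2$. With probability tending to 1, we have $z_1=\Theta(n\delta)$ and*

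$$\Omega(n\delta^2/\log n)\le z_2\le O(n\delta^2\log^2n).$$

**Proof.** The value of $z_1$ follows from (1). Since $Q\le3+4n\delta^2$, Theorem 1 gives the upper bound on $z_2$. The derivation of (7) holds for each $n$ separately, so we may use it with $\mu=1$ and $\eta=\delta^2/4$. Here $\operatorname{Ent}X\ge\delta^2/2$, so the numerator has mean at least $n^2\delta^2/4$. Its standard deviation is $O(n\delta)$, and the denominator is $O(n\log n)$. ∎

## 5. HARDNESS OF APPROXIMATION

Let $G$ be a graph with $N$ vertices, chromatic number $\chi$, and fractional chromatic number $\chi_f$. We use two published results. Lovász [12] proved that $\chi\le(1+\ln N)\chi_f$. Zuckerman [15] proved that, for every fixed $\varepsilon>0$, it is NP-hard to approximate $\chi$ within $N^{1-\varepsilon}$.

Fix an integer $k$. The *lexicographic power* $G^k$ has as vertices the $k$-tuples of vertices of $G$. Two distinct tuples are adjacent if their first differing coordinates are adjacent in $G$. Put $r=N^k$. Let $A$ be the $r\times r$ matrix with $A_{uv}=0$ if $u$ and $v$ are adjacent, and $A_{uv}=1$ otherwise. Let $\mathbf M$ consist of $r\times r$ *tiles*, each equal to $A$. Its order is $n=r^2$.

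**Lemma 7.** $\chi_f^k/5\le z_2(\mathbf M)\le(1+4kN^2)\,\chi^k$.

**Proof.** For the upper bound, call the product of any set of rows with any set of columns a *rectangle*. A rectangle of $A$, repeated in every tile, is a shape in which each leaf pair is wide open or closed. It therefore suffices to decompose $A$ into rectangles.

Fix a proper coloring of $G$ with $\chi$ colors. The pairs $(u,v)$ whose colors agree in all coordinates form $\chi^k$ disjoint rectangles of ones. For any other pair, let $s$ be the first coordinate in which the colors differ. Classify these pairs by $s$, by the common colors of the first $s-1$ coordinates, and by $(u_s,v_s)$. This gives at most $kN^2\chi^k$ further disjoint rectangles.

Consider one of them. If $u_s$ and $v_s$ are not adjacent, $A$ equals 1 throughout it. If they are adjacent, $A_{uv}=1$ exactly when the prefixes $u_{<s}$ and $v_{<s}$ differ. In that case, label all prefixes independently and uniformly with 0 or 1. Open the rows of the rectangle whose prefix has label 1 and the columns whose prefix has label 0. A pair with different prefixes is open with probability $1/4$, and a pair with equal prefixes is never open. A total weight of 4 thus delivers this part of $A$ exactly.

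For the lower bound, linear programming duality gives vertex weights $y\in[0,1]^N$ with sum $\chi_f$, such that every independent set of $G$ has weight at most 1. Give a tuple the product of the weights of its coordinates.

Every independent set of $G^k$ then has weight at most 1, by induction on $k$. Indeed, its first coordinates form an independent set of $G$. For each fixed first coordinate, the remaining coordinates form an independent set of $G^{k-1}$.

Let $\Phi$ carry the weight of $u$ at position $(u,u)$ of every tile, and be zero elsewhere. Then $\langle\Phi,\mathbf M\rangle=n\chi_f^k$.

Consider a shape that opens no zero entry. Call an open position $(u,u)$ of a tile *interior* if both its row interval and its column interval cross the whole tile. If $(u,u)$ and $(v,v)$ are interior in the same tile, then $(u,v)$ is open, so $u$ and $v$ are not adjacent. The interior positions therefore contribute at most 1 per tile, or $n$ in all.

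Each of the $2n$ intervals covers at most two tiles partly, and meets at most one position $(u,u)$ in each of them. The remaining positions therefore contribute at most $4n$. Property 2 applies with $R=5n$. ∎

Suppose that we could compute in polynomial time a number $z$ with $z_2\le z\le n^{1/2-\varepsilon}z_2$. Take $k=\lceil3/\varepsilon\rceil$ and put $\hat\chi=(1+\ln N)(5z)^{1/k}$. Because $n=N^{2k}$, Lemma 7 gives

$$\chi\le\hat\chi\le(1+\ln N)\big(5(1+4kN^2)\big)^{1/k}N^{1-2\varepsilon}\chi\le N^{1-\varepsilon}\chi$$

for large $N$. Together with [15], this establishes our last result.

**Theorem 4.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to approximate $z_2(\mathbf M)$ within a factor $n^{1/2-\varepsilon}$, even for $n\times n$ matrices with entries in $\{0,1\}$.*

## 6. CONCLUSIONS

A second layer of leaves makes the minimum beam-on time hard even to approximate, but it also allows delivery far below the total variation bound (1). Once one layer follows a fixed list of masks, the rows are independent again, and the quadratic variation of their square roots bounds the beam-on time up to a factor $O(\log^2n)$.

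Our model is idealized, and the bounds are asymptotic in character. We ignore leakage, interleaf constraints, and setup times, and the schedules use fractional beam-on times. The constant in Theorem 1 is too large to give a useful guarantee on clinical grids. The degree of the running time in Theorem 3 depends on $\varepsilon$ and, in part (b), on the distribution.

Three questions remain. First, Theorems 1 and 2 differ by a factor $\log\log n$. Second, because $z_2\ge h$, Theorem 3(a) gives an $O(n/\log n)$-approximation for $n\times n$ matrices, and the best achievable ratio lies between this and the bound of Theorem 4. Third, it would be valuable to know how much of the quadratic gain survives when the number of shapes is limited, since that number governs the setup time.
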